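# M-Stationarity for Mathematical Programs with Switching Constraints under a Weighted Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Local minimizers of a mathematical program with switching constraints (MPSC) are known to be Mordukhovich (M-) stationary under the relaxed constant positive linear dependence condition (RCPLD), quasi-normality, a local error bound, or asymptotic regularity. We prove M-stationarity under a new condition, weighted normality of exponent $\theta\ge1$, for objectives whose first-order remainder is $o(\|x\|^\theta)$. For $\theta=1$ it is strictly weaker than each condition above and covers all continuously differentiable objectives. For $1<\theta<2$ it covers all objectives with locally Lipschitz gradient, and it can hold even when the weakest constraint qualification for continuously differentiable objectives fails. The bound 2 is sharp. We give an algebraic test for the condition in terms of squarefree initial ideals. Finally, suppose that the constraints are twice continuously differentiable and that the variables outnumber the active constraints of a branch by at least two. Then, for arbitrary gradients and almost all Hessians, the case $\theta=1$ is equivalent to the weakest constraint qualification.

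**Keywords** Switching constraints · Constraint qualification · M-stationarity · Initial ideal

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 13P10

## 1 Introduction

A switching constraint requires at least one of two functions to vanish. Mehlitz (2020a) began the study of programs with such constraints and introduced their M-stationary points, which are the points satisfying the Karush-Kuhn-Tucker (KKT) conditions on at least one branch. Li & Guo (2019) identified the weakest condition, MPSC MCQ, under which local minimizers of all continuously differentiable objectives are M-stationary. Since it involves the tangent cone, it is hard to check. Their main results, Theorems 4.3 and 4.4, show that it follows from MPSC quasi-normality and from MPSC RCPLD.

Both conditions are now known to give a local error bound, as does the piecewise constant rank of the subspace component (CRSC) condition (Liang & Ye, 2021; Xu & Ye, 2022). Another sufficient condition is asymptotic (AM-) regularity (Mehlitz, 2020b). All of these force every limiting normal of the feasible set to be a combination of the constraint gradients. They therefore fail even for the equation $x_1x_2-x_3^2=0$ at the origin, where MPSC MCQ holds. For nonlinear programs, Hamada et al. (2025) showed that such gaps occur in generic families with at most four parameters.

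In this paper, we introduce weighted normality of exponent $\theta$, written WN($\theta$), and prove the following results.

1. WN($\theta$) gives M-stationarity at local minimizers of objectives with remainder $o(\|x\|^\theta)$ (Theorem 3.1). Each verifiable condition above implies WN(1), even if it is imposed on only one branch (Corollary 3.1).
2. WN($\theta$) holds if the constraints split into a regular part and a system of equations whose leading forms pass an algebraic test. On a subspace orthogonal to the regular gradients, their initial ideal must be generated by squarefree monomials of degree at least two, and their polynomial relations must persist (Theorem 4.1). For analytic data, MPSC RCPLD falls under the case of the zero ideal.
3. For twice continuously differentiable constraints with at least two more variables than active constraints in a branch, WN(1) is equivalent to MPSC MCQ for arbitrary gradients and almost all Hessians. Both then amount to the existence of a single direction (Theorem 4.2).
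4. For objectives with locally Lipschitz gradient, any $\theta<2$ suffices, and MPSC MCQ may fail. The value $\theta=2$ does not suffice (Example 4.1).

We use several earlier ideas. The penalty argument follows Bertsekas & Ozdaglar (2002) and Li & Guo (2019), and multipliers aligned with the constraint violation appear in Gfrerer (2011). Regular zeros of leading forms are the basis of 2-regularity (Avakov, 1985). Second-order conditions giving KKT multipliers at irregular points are due to Arutyunov (2000) and Izmailov & Solodov (2001), and weighted truncations are used by Arutyunov (2021) to solve equations. The algebraic step is closest to Vinzant (2012), who lifts nonsingular real zeros of initial ideals.

Section 2 fixes notation and treats the regular part of the constraints. Section 3 defines weighted normality and proves the stationarity theorem. Section 4 gives the algebraic test, the equivalence with MPSC MCQ, and examples.

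## 2 Preliminaries

We write $\nabla F$ for the transposed Jacobian, $K^o$ for the polar cone and $K^\perp$ for the orthogonal complement. The tangent, regular normal and limiting normal cones $\mathcal T,\widehat{\mathcal N},\mathcal N$ are those of Rockafellar & Wets (1998). Unit coordinate vectors are denoted by $\mathbf e_j$.

Consider
$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_j(x)H_j(x)=0,\ \ j=1,\dots,l, \tag{1}
$$
where $x\in\mathbb R^n$, $h$ has $p$ components, and all functions are continuously differentiable. We fix a feasible point and translate it to $0$. All arguments are local, so solution sets are understood to be intersected with a small closed ball around $0$.

A *branch* $\beta$ selects, for each $j$, one of $G_j,H_j$ that vanishes at $0$. Let $c_i$, $i\in\mathcal E_\beta$, be the selected functions and the components of $h$. Let $c_i$, $i\in\mathcal I$, be the active components of $g$. Near $0$, the feasible set $\mathcal X$ is the union of the sets
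$$
\mathcal X_\beta=\{x: c_i(x)=0\ (i\in\mathcal E_\beta),\ c_i(x)\le0\ (i\in\mathcal I)\}.
$$
Let $L_\beta$ be the linearized cone of this system at $0$, and put
$$
K_\beta=L_\beta^o=\Big\{\sum_{i\in\mathcal E_\beta\cup\mathcal I}\lambda_i\nabla c_i(0):\lambda_i\ge0\ (i\in\mathcal I)\Big\},\qquad E_\beta=K_\beta^\perp,\qquad M_{\mathcal X}=\bigcup_\beta K_\beta .
$$
The origin is *M-stationary* iff $-\nabla f(0)\in M_{\mathcal X}$. *MPSC MCQ* is the inclusion $\mathcal T_{\mathcal X}(0)^o\subseteq M_{\mathcal X}$.

A *switching system* is any constraint system of the form in (1) that is feasible at $0$. Any group of constraints may be absent. We use one letter $C$ for the system and its solution set, and define the closed cone $M_C$ as above.

**Definition 2.1** Let $\theta\ge1$. A switching system $C$ is *$\theta$-regular* iff there is a function $\varepsilon(t)\to0$ as $t\downarrow0$ such that
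$$
\operatorname{dist}(v,M_C)\le\varepsilon(t)\,t^{\theta-1}\|v\|\qquad\text{for all }x\in C,\ \|x\|\le t,\ v\in\widehat{\mathcal N}_C(x).
$$

Write $C$ as $F(x)\in\Lambda$, where $\Lambda$ is a product of copies of $(-\infty,0]$, $\{0\}$ and $\{(a,b):ab=0\}$. Then $M_C=\nabla F(0)\mathcal N_\Lambda(F(0))$. The system has a *local error bound* if $\operatorname{dist}(x,C)\le\kappa\operatorname{dist}(F(x),\Lambda)$ near $0$ for some $\kappa>0$. It is *AM-regular* if $\limsup_{x\to0}\nabla F(x)\mathcal N_\Lambda(F(0))\subseteq M_C$.

**Lemma 2.1** *(i) If $C$ has a local error bound and $\|\nabla F(x)-\nabla F(0)\|=o(\|x\|^{\theta-1})$, then $C$ is $\theta$-regular. The estimate on $\nabla F$ is automatic if $\theta=1$, or if $\theta<2$ and $\nabla F$ is locally Lipschitz.*

*(ii) If $C$ is AM-regular, then it is 1-regular.*

*Proof* Note that $\mathcal N_\Lambda(a)\subseteq\mathcal N_\Lambda(F(0))$ for all $a\in\Lambda$ near $F(0)$.

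(i) Let $x\in C$ be near $0$ and let $v\in\widehat{\mathcal N}_C(x)$ be a unit vector. Then $v$ is a regular subgradient at $x$ of $\operatorname{dist}(\cdot,C)$, hence of $\kappa\operatorname{dist}(F(\cdot),\Lambda)$. The chain rule gives $v=\nabla F(x)\lambda$ with $\lambda\in\mathcal N_\Lambda(F(x))$ and $\|\lambda\|\le\kappa$ (Rockafellar & Wets, 1998, Example 8.53 and Theorem 10.6). Since $\nabla F(0)\lambda\in M_C$, we get $\operatorname{dist}(v,M_C)\le\kappa\|\nabla F(x)-\nabla F(0)\|$.

(ii) Each $v\in\widehat{\mathcal N}_C(x)$ is the negative gradient of a smooth function minimized over $C$ at $x$ (Rockafellar & Wets, 1998, Theorem 6.11). Local minimizers are asymptotically stationary (Mehlitz, 2020b, Theorem 3.2). So, for $x$ near $0$, $v$ is a limit of vectors in $\nabla F(x')\mathcal N_\Lambda(F(0))$ with $x'\to x$. A diagonal argument gives $\mathcal N_C(0)\subseteq M_C$, which implies 1-regularity by compactness of the unit sphere. □

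Every branch has a natural regular part. Put $\mathcal J_\beta=\{i\in\mathcal E_\beta\cup\mathcal I:\nabla c_i(0)\perp L_\beta\}$, and let $B\subseteq\mathcal J_\beta$ index a basis of the span of these gradients.

**Lemma 2.2** *For any real numbers $\kappa_i$, the system*
$$
c_i(x)-\kappa_i\|x\|^2=0\ \ (i\in B),\qquad c_i(x)\le0\ \ (i\in\mathcal I\setminus\mathcal J_\beta) \tag{2}
$$
*has a local error bound, and its cone $M_C$ equals $K_\beta$.*

*Proof* For each $i\in\mathcal I\setminus\mathcal J_\beta$ choose $d^i\in L_\beta$ with $\nabla c_i(0)^\top d^i<0$. The sum of the $d^i$ verifies the Mangasarian-Fromovitz condition, which gives an error bound (Robinson, 1976). For $i\in\mathcal J_\beta$ we have $\pm\nabla c_i(0)\in L_\beta^o=K_\beta$, so the two cones coincide. □

## 3 Stationarity

In this section, we define the new constraint qualification and then show that it yields M-stationarity.

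**Definition 3.1** A *$\theta$-splitting* of (1) consists of two switching systems, the *core* $C$ and the *residual system* $S$, together with linear coordinates on $\mathbb R^n$ and weights $w_1,\dots,w_n\in[1,\theta]$. With $D_t=\operatorname{diag}(t^{w_1},\dots,t^{w_n})$, we require the following.

(a) $C$ is $\theta$-regular, $C\cap S\subseteq\mathcal X$ near $0$, and $M_C\subseteq M_{\mathcal X}$.

(b) $M_C\subseteq\operatorname{span}\{\mathbf e_j:w_j=\theta\}$.

(c) Let $\varphi_1,\dots,\varphi_q$ be the functions of $S$ that vanish at $0$. There are $d_i>0$ and functions $P_i$ such that $\varphi_i^t(\xi):=t^{-d_i}\varphi_i(D_t\xi)$ satisfies $\varphi_i^t\to P_i$ and $\nabla\varphi_i^t\to\nabla P_i$ uniformly on bounded sets as $t\downarrow0$.

A linear change of coordinates affects neither (a) nor M-stationarity. If $\varphi_i$ is analytic, (c) holds with $P_i$ the part of its Taylor series of lowest weighted degree. We call $P_i$ the *leading form*.

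A branch $\beta$ of $S$ can be written as $\varphi(x)\in\Lambda_\beta$, where $\Lambda_\beta$ is a product of copies of $\{0\}$, $(-\infty,0]$ and $\mathbb R$. Let $r_\beta(a)$ be $a$ minus its projection onto $\Lambda_\beta$, and define the cone
$$
\Gamma_\beta(u)=\Big\{\lim_{k\to\infty}\rho_k\,r_\beta(\varphi^{t_k}(\xi^k)):\ \rho_k\ge0,\ t_k\downarrow0,\ \xi^k\to u\Big\}.
$$
As in quasi-normality, these multipliers have the signs of nearby constraint violations. If $P(u)\in\Lambda_\beta$, then $\Gamma_\beta(u)\subseteq\mathcal N_{\Lambda_\beta}(P(u))$, so it suffices to check the conditions below on this larger cone.

**Definition 3.2** A point $u\in M_C^\perp$ is *qualified* for a branch $\beta$ of $S$ iff $P(u)\in\Lambda_\beta$ and no nonzero $\lambda\in\Gamma_\beta(u)$ satisfies $-\nabla P(u)\lambda\in M_C$.

We say that *WN($\theta$)* holds at $0$ iff some $\theta$-splitting has points $u^0,\dots,u^N$, qualified for branches $\beta_0,\dots,\beta_N$, such that

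(i) $\sum_k\alpha_ku^k=0$ for some $\alpha_0,\dots,\alpha_N>0$;

(ii) there is no nonzero $\lambda\in\Gamma_{\beta_0}(u^0)$ with $\nabla P(u^0)\lambda\perp u^k$ for all $k$.

The points may belong to different branches, and they need not generate a linearized cone.

**Remark 3.1** Let $E\subseteq M_C^\perp$ be a subspace. Call $u\in E$ *$E$-qualified* if, for some branch $\beta$, we have $P(u)\in\Lambda_\beta$ and no nonzero $\lambda\in\Gamma_\beta(u)$ satisfies $\nabla P(u)\lambda\perp E$. Such points are qualified. If a finite nonempty set of them positively spans $E$, then WN($\theta$) holds. Indeed, (ii) is immediate, and (i) follows by writing $-\sum_ku^k$ as a nonnegative combination of the $u^k$.

### 3.1 A sufficient condition for M-stationarity

Fix a $\theta$-splitting. For $0<t\le1$ put
$$
C_t=D_t^{-1}C,\qquad Z_t^\beta=\{\xi\in C_t:\varphi^t(\xi)\in\Lambda_\beta\}.
$$

**Lemma 3.1** *(i) Let $t_k\downarrow0$, let $\xi^k\in C_{t_k}$ be bounded, and let $\eta^k\in\widehat{\mathcal N}_{C_{t_k}}(\xi^k)$ converge to $\eta$. Then $\eta\in M_C$.*

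*(ii) If $u\in M_C^\perp$, then $\operatorname{dist}(u,C_t)\to0$ as $t\downarrow0$.*

*Proof* (i) We have $\eta^k=D_{t_k}v^k$ with $v^k\in\widehat{\mathcal N}_C(D_{t_k}\xi^k)$. Here $\|v^k\|=O(t_k^{-\theta})$ and $\|D_{t_k}\xi^k\|=O(t_k)$. By $\theta$-regularity, $v^k=a^k+b^k$ with $a^k\in M_C$ and $\|b^k\|=o(t_k^{-1})$. Definition 3.1(b) gives
$$
\eta^k=t_k^\theta a^k+D_{t_k}b^k .
$$
The first term lies in the closed cone $M_C$, and the second tends to zero.

(ii) Let $\Pi$ be the orthogonal projector onto $\operatorname{span}M_C$, and fix $K>0$. Let $\xi^t$ minimize $\|\xi-u\|^2+K\|\Pi\xi\|^2$ over $C_t$. Since $0\in C_t$, the points $\xi^t$ are bounded and $K\|\Pi\xi^t\|^2\le\|u\|^2$. By Fermat's rule and (i), every cluster point $\xi$ as $t\downarrow0$ satisfies $u-\xi-K\Pi\xi\in M_C$. Thus $\xi-u\in\operatorname{span}M_C$, and so $\xi-u=\Pi\xi$. It follows that $\limsup_{t\downarrow0}\operatorname{dist}(u,C_t)\le\|u\|/\sqrt K$. Now let $K\to\infty$. □

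**Lemma 3.2** *If $u$ is qualified for $\beta$, then $\operatorname{dist}(u,Z_t^\beta)\to0$ as $t\downarrow0$.*

*Proof* By Lemma 3.1(ii), choose $a^t\in C_t$ with $a^t\to u$. Then $\delta_t:=\|r_\beta(\varphi^t(a^t))\|\to0$. If $\delta_t=0$, put $\xi^t=a^t$. Otherwise let $\xi^t$ minimize
$$
\|r_\beta(\varphi^t(\xi))\|+\sqrt{\delta_t}\,\|\xi-a^t\|^2\qquad\text{over }\xi\in C_t,\ \|\xi-u\|\le1 .
$$
Comparison with $a^t$ gives $\|\xi^t-a^t\|^2\le\sqrt{\delta_t}$, so $\xi^t\to u$.

Suppose that $r^t:=r_\beta(\varphi^t(\xi^t))\ne0$ along a sequence $t\downarrow0$. The function being minimized is then differentiable at $\xi^t$, and the ball constraint is eventually inactive. Hence
$$
-\nabla\varphi^t(\xi^t)\frac{r^t}{\|r^t\|}-2\sqrt{\delta_t}\,(\xi^t-a^t)\in\widehat{\mathcal N}_{C_t}(\xi^t).
$$
A cluster point $\lambda$ of $r^t/\|r^t\|$ is a unit vector in $\Gamma_\beta(u)$, and Lemma 3.1(i) gives $-\nabla P(u)\lambda\in M_C$. This is impossible because $u$ is qualified. Thus $\xi^t\in Z_t^\beta$ for all small $t$. □

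**Theorem 3.1** *Suppose that WN($\theta$) holds at a local minimizer $0$ of (1), and that*
$$
f(x)=f(0)+\nabla f(0)^\top x+o(\|x\|^\theta). \tag{3}
$$
*Then $-\nabla f(0)\in M_C$. In particular, $0$ is M-stationary.*

*Proof* Let $v=\nabla f(0)$. We may assume that $v\ne0$. Put $\omega=\min\{w_j:v_j\ne0\}$, and obtain $\hat v$ from $v$ by setting all components of weight greater than $\omega$ to zero. Since $\omega\le\theta$, (3) gives
$$
t^{-\omega}\big(f(D_t\xi)-f(0)\big)\to\hat v^\top\xi
$$
uniformly on bounded sets. Let $R=1+\max_k\|u^k\|$. By local optimality and Definition 3.1(a), there are $\varepsilon_t\to0$ such that, for every branch $\beta$ of $S$,
$$
\hat v^\top\xi\ge-\varepsilon_t\qquad\text{for all }\xi\in Z_t^\beta,\ \|\xi\|\le R. \tag{4}
$$
Lemma 3.2 and (4) give $\hat v^\top u^k\ge0$ for all $k$. Definition 3.2(i) then forces
$$
\hat v^\top u^k=0,\qquad k=0,\dots,N. \tag{5}
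$$

We next derive a multiplier rule at $u=u^0$, with $\beta=\beta_0$. Put $\psi(\xi)=\hat v^\top\xi+\|\xi-u\|^2$, and choose $a^t\in Z_t^\beta$ with $a^t\to u$. By (5), $\psi(a^t)\to0$. For fixed small $t$, consider
$$
\min\ \psi(\xi)+\frac\rho2\|r_\beta(\varphi^t(\xi))\|^2\quad\text{s.t.}\quad\xi\in C_t,\ \|\xi-u\|\le1 .
$$
As $\rho\to\infty$, every cluster point $\xi$ of minimizers lies in $Z_t^\beta$ and satisfies $\psi(\xi)\le\psi(a^t)$. By (4), $\|\xi-u\|^2\le\psi(a^t)+\varepsilon_t$. We can therefore choose $\rho_t$ and a corresponding minimizer $\xi^t$ with
$$
\|\xi^t-u\|^2\le\psi(a^t)+\varepsilon_t+t\to0 .
$$
With $\lambda^t=\rho_t\,r_\beta(\varphi^t(\xi^t))$, Fermat's rule reads
$$
-\hat v-2(\xi^t-u)-\nabla\varphi^t(\xi^t)\lambda^t\in\widehat{\mathcal N}_{C_t}(\xi^t). \tag{6}
$$

If $\|\lambda^t\|\to\infty$ along a sequence $t\downarrow0$, we divide (6) by $\|\lambda^t\|$ and apply Lemma 3.1(i). This gives a unit vector $\lambda\in\Gamma_\beta(u)$ with $-\nabla P(u)\lambda\in M_C$, a contradiction. So $\lambda^t$ has a cluster point $\lambda\in\Gamma_\beta(u)$, and Lemma 3.1(i) gives
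$$
-\hat v-\nabla P(u)\lambda\in M_C .
$$
Each $u^k$ is orthogonal to $M_C$ and, by (5), to $\hat v$. Hence it is orthogonal to $\nabla P(u)\lambda$, and Definition 3.2(ii) yields $\lambda=0$.

Thus $0\ne-\hat v\in M_C$. By Definition 3.1(b), $\omega=\theta$. As no weight exceeds $\theta$, we conclude that $\hat v=v$. □

**Corollary 3.1** *(i) If the constraints of (1), or those of one branch, have a local error bound or are AM-regular, then WN(1) holds. In particular, MPSC RCPLD, MPSC quasi-normality and piecewise CRSC each imply WN(1).*

*(ii) WN(1) implies MPSC MCQ.*

*(iii) If WN($\theta$) holds at a local minimizer for some $\theta<2$, and $\nabla f$ is locally Lipschitz, then the minimizer is M-stationary.*

*Proof* (i) By Lemma 2.1 the given system can serve as the core. Take no residual constraints, all weights equal to 1, and the single point $u^0=0$. The three named conditions give an error bound by Xu & Ye (2022, Section 5.3) and Liang & Ye (2021, Proposition 3.5 and Theorem 5.1).

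(ii) Each element of $\mathcal T_{\mathcal X}(0)^o$ equals $-\nabla f(0)$ for a continuously differentiable $f$ minimized over $\mathcal X$ at $0$ (Rockafellar & Wets, 1998, Theorem 6.11). Apply Theorem 3.1.

(iii) The remainder in (3) is $O(\|x\|^2)$. □

## 4 Constraint Qualifications

We first give a test for WN($\theta$) in which no qualified points have to be found. We then show that WN(1) is generically the weakest constraint qualification under a dimension assumption, and compare it with earlier conditions.

### 4.1 A verifiable condition based on initial ideals

RCPLD asks that certain linear dependences among the gradients persist near the point. The next condition asks that polynomial dependences among the leading forms persist.

We recall the theorems of Buchberger and Schreyer (Kreuzer & Robbiano, 2000, Sections 2.3–2.5 and 3.1). Fix a monomial order $\prec$. Let $b_i$ be finitely many monic polynomials with leading monomials $\mu_i$, and let $\mu_{ij}=\operatorname{lcm}(\mu_i,\mu_j)$. The $b_i$ form a Gröbner basis iff for all $i\ne j$ there is an identity
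$$
\frac{\mu_{ij}}{\mu_i}b_i-\frac{\mu_{ij}}{\mu_j}b_j=\sum_ka_{ijk}b_k,\qquad \mu\mu_k\prec\mu_{ij}\ \text{ for each monomial }\mu\text{ of }a_{ijk}. \tag{7}
$$
In that case these identities generate all polynomial relations among the $b_i$.

**Theorem 4.1** *Consider a $\theta$-splitting whose residual system consists of equations $\varphi_1=\dots=\varphi_q=0$. Partition the coordinates as $x=(y,z)$ with $y\in\mathbb R^e$, where $E=\{z=0\}\subseteq M_C^\perp$. Suppose that the functions $\bar P_i(y)=P_i(y,0)$ are polynomials and that*

*(a) for some monomial order, the initial ideal of $J=(\bar P_1,\dots,\bar P_q)$ is generated by squarefree monomials of degree at least two;*

*(b) every polynomial relation $\sum_ia_i\bar P_i=0$ persists, in the sense that*
$$
\sum_ia_i(y)\varphi_i^t(y,z)=o(\|\varphi^t(y,z)\|)\quad\text{as }(t,z)\to0,\text{ uniformly for bounded }y .
$$

*Then WN($\theta$) holds.*

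*Proof* We first construct finitely many points $u$ that positively span $\mathbb R^e$ and have the following property.

(∗) There are polynomials $b_i\in J$, $i\in A$, that vanish at $u$ and have linearly independent gradients there, and a polynomial $\delta$ with $\delta(u)\ne0$ and $\delta J\subseteq(b_i:i\in A)$.

Let $\{b_i\}$ be the reduced Gröbner basis of $J$. By (a), its leading monomials $\mu_i$ are squarefree of degree at least two. Finitely many comparisons in a monomial order can be realized by an integer weight vector (Eisenbud, 1995, Section 15.8). Choose such a vector $\nu$ for the comparisons in (7) and for those between each $\mu_i$ and the other monomials of $b_i$.

Put $\Delta_s=\operatorname{diag}(s^{\nu_j})$ and $b_i^s(y)=s^{-\deg_\nu\mu_i}b_i(\Delta_sy)$. As $s\to\infty$, we have coefficientwise
$$
b_i^s\to\mu_i,\qquad \frac{\mu_{ij}}{\mu_i}b_i^s-\frac{\mu_{ij}}{\mu_j}b_j^s=\sum_ka_{ijk}^sb_k^s,\qquad a_{ijk}^s\to0. \tag{8}
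$$

Let $\sigma\subseteq\{1,\dots,e\}$ be maximal among the sets that contain the support of no $\mu_i$. Let $\tau$ be any vector with entries $\pm1$ on $\sigma$ and $0$ elsewhere. For $j\notin\sigma$, maximality and squarefreeness give an index $i(j)$ such that $\mu_{i(j)}$ is $y_j$ times a monomial in the variables of $\sigma$. This monomial $\mu_{i(j)}$ vanishes at $\tau$ and has gradient $\pm\mathbf e_j$ there. Put $A=\{i(j):j\notin\sigma\}$. By the implicit function theorem, the $b_i^s$, $i\in A$, have a common real zero $\tau^s\to\tau$ at which their gradients are independent.

If $i\notin A$, then $\mu_i$ contains some variable $y_j$ with $j\notin\sigma$. The quotient $\mu_{i,i(j)}/\mu_i$ involves only variables of $\sigma$, so it equals $\pm1$ at $\tau$. Taking the identity (8) for one such pair $(i,i(j))$ for each $i\notin A$, we obtain a square system
$$
W^s(y)\,(b_i^s)_{i\notin A}\equiv0\pmod{(b_i^s:i\in A)},
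$$
where $W^s(\tau^s)$ tends to a diagonal matrix with diagonal entries $\pm1$. Multiplication by the adjugate shows that $(\det W^s)\,b_i^s\in(b_k^s:k\in A)$ for all $i$. Hence, for large $s$, the point $u=\Delta_s\tau^s$ satisfies (∗).

Every $\mu_i$ involves at least two variables, so every index $j$ lies in some $\sigma$. The sum of the vectors $\tau$ belonging to this $\sigma$ with a prescribed sign $\tau_j$ is a positive multiple of $\tau_j\mathbf e_j$. So the vectors $\tau$, over all $\sigma$, positively span $\mathbb R^e$. Positive spanning is preserved by small perturbations and by $\Delta_s$. One sufficiently large $s$ therefore gives the required points.

By Remark 3.1, it remains to show that (∗) makes $(u,0)$ $E$-qualified. Clearly $\bar P(u)=0$. Let $\lambda\in\Gamma_\beta(u,0)$, where $\beta$ is the only branch of $S$. By (b), $\sum_ia_i(u)\lambda_i=0$ for every relation $\sum_ia_i\bar P_i=0$. Thus
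$$
\ell\Big(\sum_ia_i\bar P_i\Big):=\sum_ia_i(u)\lambda_i
$$
is a well-defined linear functional on $J$, and $\ell(ab)=a(u)\ell(b)$ for all polynomials $a$ and all $b\in J$.

Choose $\eta$ with $\nabla b_k(u)^\top\eta=\ell(b_k)$ for $k\in A$. Writing $\delta\bar P_i=\sum_{k\in A}\gamma_kb_k$, we get
$$
\delta(u)\lambda_i=\sum_{k\in A}\gamma_k(u)\nabla b_k(u)^\top\eta=\delta(u)\nabla\bar P_i(u)^\top\eta .
$$
So $\lambda=\nabla\bar P(u)^\top\eta$. If $\nabla P(u,0)\lambda\perp E$, then $\nabla\bar P(u)\lambda=0$, and therefore $\|\lambda\|^2=\eta^\top\nabla\bar P(u)\lambda=0$. □

It suffices to check (b) on generators of the relations. The trivial relations always persist, because
$$
\bar P_j\varphi_i^t-\bar P_i\varphi_j^t=(\bar P_j-\varphi_j^t)\varphi_i^t-(\bar P_i-\varphi_i^t)\varphi_j^t .
$$
In particular, (b) is automatic when the $\bar P_i$ have pairwise coprime leading monomials. For analytic equations, both hypotheses follow from a condition on one ideal.

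**Corollary 4.1** *Consider a $\theta$-splitting whose residual system consists of analytic equations, and let $x=(y,z)$ with $\{z=0\}\subseteq M_C^\perp$. Let $I$ be the ideal that the equations generate in the ring of convergent power series. Let $I_w\subseteq\mathbb R[x]$ be generated by the parts of lowest weighted degree of the elements of $I$. If some monomial initial ideal of $I_w$ is generated by squarefree monomials in $y$ of degree at least two, then WN($\theta$) holds.*

*Proof* Let $P_1,\dots,P_q$ be the reduced Gröbner basis of $I_w$. Each $P_i$ is weighted homogeneous, say of degree $d_i$, and is the lowest part of some $\varphi_i\in I$. Write $\operatorname{ord}$ for the weighted order and $\mathfrak m$ for the maximal ideal.

Let $\chi\in I$ with $\operatorname{ord}\chi>d$. Repeatedly cancelling lowest parts gives
$$
\chi=\sum_iA_i\varphi_i+\chi',\qquad\operatorname{ord}A_i>d-d_i,\qquad\chi'\in I\cap\mathfrak m^k, \tag{9}
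$$
with $k$ as large as we wish. By the Artin-Rees lemma, $I\cap\mathfrak m^k\subseteq\mathfrak m^{k-k_0}I$ for a fixed $k_0$. Nakayama's lemma now shows that the $\varphi_i$ generate $I$, so we may use them as the residual system. For large $k$ we can then absorb $\chi'$ into the sum, so (9) holds with $\chi'=0$.

Take the identities (7) for the $P_i$ to be weighted homogeneous. The leading monomials involve only $y$, so setting $z=0$ gives identities of the form (7) for the $\bar P_i$. Hence the $\bar P_i$ form a Gröbner basis, hypothesis (a) holds, and the restricted identities generate all relations.

Let $\sum_ia_iP_i=0$ be one of the unrestricted identities, of weighted degree $d$. Applying (9) to $\chi=\sum_ia_i\varphi_i$ and rescaling gives
$$
\sum_ia_i(\xi)\varphi_i^t(\xi)=\sum_it^{d_i-d}A_i(D_t\xi)\varphi_i^t(\xi)=o(\|\varphi^t(\xi)\|).
$$
Since $a_i(y,z)\to a_i(y,0)$ as $z\to0$, hypothesis (b) holds. □

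**Remark 4.1** For analytic data, Corollary 4.1 can be tried on any branch. Take (2) with $\kappa_i=0$ as the core. Take $c_j\circ\pi=0$, $j\in\mathcal J_\beta\setminus B$, as the residual system, where $\pi$ is an analytic retraction onto $\{c_i=0,\ i\in B\}$. Under MPSC RCPLD, the gradients indexed by $\mathcal J_\beta$ have constant rank (Xu & Ye, 2022; Andreani et al., 2012), and the constant rank theorem gives $I=0$.

### 4.2 Necessary and sufficient conditions for MPSC MCQ

Assume now that the constraints are twice continuously differentiable, and put $Q_i(u)=\frac12u^\top\nabla^2c_i(0)u$. Call a branch $\beta$ *nondegenerate* if, for every index set $A$ with $\mathcal E_\beta\subseteq A\subseteq\mathcal E_\beta\cup\mathcal I$, the map
$$
(u,\zeta)\mapsto\big(Q_i(u)+\nabla c_i(0)^\top\zeta\big)_{i\in A}
$$
on the complexification of $E_\beta\times\mathbb R^n$ has surjective derivative at each zero with $u\ne0$.

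To eliminate $\zeta$, let $\lambda$ run through a basis of the linear relations among $\nabla c_i(0)$, $i\in A$. The condition says that the quadratic forms $\sum_i\lambda_iQ_i$, restricted to $E_\beta$, have independent gradients at each nonzero common complex zero.

**Theorem 4.2** *For any values and gradients of the constraints at $0$, all branches are nondegenerate unless the Hessians at $0$ lie in a proper algebraic subset. If all branches are nondegenerate and $n\ge|\mathcal I|+p+l+2$, then the following are equivalent.*

*(i) MPSC MCQ holds.*

*(ii) WN(1) holds.*

*(iii) There are a branch $\beta$, a nonzero $u\in E_\beta$ and $\zeta\in\mathbb R^n$ such that $\kappa_i:=Q_i(u)+\nabla c_i(0)^\top\zeta$ is zero for $i\in\mathcal E_\beta$ and nonpositive for $i\in\mathcal I$.*

*Proof* For each of the finitely many pairs $(\beta,A)$, the tuple of restricted quadratic forms depends linearly and surjectively on the Hessians. By Bertini's theorem, tuples outside a proper algebraic subset have independent gradients at all nonzero common zeros. This proves the first statement.

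(ii)⇒(i) is Corollary 3.1(ii).

(i)⇒(iii). Suppose that (iii) fails. We claim that $\mathcal T_{\mathcal X_\beta}(0)\cap E_\beta=\{0\}$ for every $\beta$. Otherwise there are $x^k\in\mathcal X_\beta$ with $x^k\to0$ and $x^k/\|x^k\|\to u\in E_\beta$, and then
$$
\frac{c_i(x^k)}{\|x^k\|^2}=\nabla c_i(0)^\top\frac{x^k}{\|x^k\|^2}+Q_i(u)+o(1).
$$
The sum of a polyhedral cone and a subspace is closed, so $u$ satisfies (iii) for some $\zeta$. This proves the claim.

The vector $v=\sum_{i\in\mathcal I}\nabla c_i(0)$ satisfies $v^\top d<0$ on $L_\beta\setminus E_\beta$. By the claim, $v^\top d<0$ for every nonzero $d\in\mathcal T_{\mathcal X}(0)$. Hence $v$ is an interior point of $\mathcal T_{\mathcal X}(0)^o$. But each $E_\beta$ is nonzero by the dimension assumption, so $M_{\mathcal X}\subseteq\bigcup_\beta E_\beta^\perp$ has empty interior. Thus (i) fails.

(iii)⇒(ii). By nondegeneracy for $A=\{i:\kappa_i=0\}$, we can perturb $(u,\zeta)$ within $E_\beta\times\mathbb R^n$ so that $\kappa_i=0$ on $\mathcal E_\beta$ and $\kappa_i<0$ on $\mathcal I$. After rescaling, $\|u\|=1$.

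Choose $B$ so that $B\cap\mathcal E_\beta$ indexes a basis of the equality gradients, and take (2) as the core. By Lemmas 2.1 and 2.2 it is 1-regular, with $M_C=K_\beta$. For $j\in\mathcal J_\beta\setminus B$, write $\nabla c_j(0)=\sum_{i\in B}\gamma_{ji}\nabla c_i(0)$ and put
$$
\varphi_j=c_j-\sum_{i\in B}\gamma_{ji}\big(c_i-\kappa_i\|\cdot\|^2\big).
$$
Let $S$ require $\varphi_j=0$ if $j\in\mathcal E_\beta$, and $\varphi_j\le0$ if $j\in\mathcal I$. Since $\varphi_j=c_j$ on $C$, we have $C\cap S\subseteq\mathcal X_\beta$. Also $\nabla\varphi_j(0)=0$. With all weights equal to 1 and $d_j=2$, we obtain a 1-splitting in which
$$
P_j=Q_j-\sum_{i\in B}\gamma_{ji}\big(Q_i-\kappa_i\|\cdot\|^2\big),\qquad P_j(u)=\kappa_j .
$$

Let $r=|\mathcal E_\beta\setminus B|$. By the choice of $B$, the $r$ equality forms $P_j$ come from a basis of the relations among the equality gradients. So their restrictions to $E_\beta$ have independent gradients at all nonzero complex zeros. Let $U$ be a small neighborhood of $u$ in their real zero set in $E_\beta$. The inequality forms are negative on $U\cup(-U)$, so all these points are $E_\beta$-qualified. By Remark 3.1, it suffices to show that $U$ spans $E_\beta$.

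We have
$$
\dim E_\beta\ge n-|\mathcal I|-(p+l-r)\ge r+2 .
$$
Thus the equality forms define a complex complete intersection of dimension at least two that is smooth outside the origin. By Serre's criterion (Eisenbud, 1995, Theorem 18.15), its coordinate ring is a product of normal domains. Being graded with degree-zero part $\mathbb C$, the ring is a domain. So the forms generate a prime ideal.

Let a linear form vanish on $U$. Near $u$, the complex zero set has a holomorphic parametrization that sends real parameters into $U$. The linear form therefore vanishes on a nonempty open subset of this irreducible variety, and so belongs to the prime ideal. As the ideal is generated by quadratic forms, the linear form is zero. □

The number 2 in the dimension assumption cannot be lowered. In $\mathbb R^3$, the equations $x_1x_3=0$ and $x_1^2+x_2^2-x_3^2=0$, taken as $h=0$, are nondegenerate and satisfy (iii). Their real solutions lie in $\{x_1=0\}$, so (i) fails.

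### 4.3 Relations with other constraint qualifications

The first example shows that Theorem 3.1 applies beyond MPSC MCQ and that its exponent is sharp.

**Example 4.1** Let $\theta=a/b\in(1,2]$ with integers $a>b\ge2$. For $x=(y,z)$ with $y=(y_0,\dots,y_a)$ and $z\in\mathbb R$, consider
$$
h=y_1\cdots y_a-y_0^b,\qquad G=z,\qquad H=z-\|y\|^4 .
$$
Take $GH=0$ as the core. Since $\operatorname{dist}(x,C)\le\min\{|G|,|H|\}$, it is $\theta$-regular by Lemma 2.1. Both $M_C$ and $M_{\mathcal X}$ equal the $z$-axis. Give $y_1,\dots,y_a$ weight 1, and give $y_0,z$ weight $\theta$. Then $h$ is its own leading form, and a lexicographic order selects the monomial $y_1\cdots y_a$. By Theorem 4.1, WN($\theta$) holds. So the origin is M-stationary whenever it locally minimizes an objective satisfying (3). For $\theta<2$, this includes all twice continuously differentiable objectives.

On the other hand, $|y_0|\le\|x\|^\theta$ on $\mathcal X$. The continuously differentiable function $f=y_0+\|x\|^\theta$ is thus minimized at $0$, which is not M-stationary for it. Hence MPSC MCQ fails, and $o$ cannot be replaced by $O$ in (3) for any rational $\theta\in(1,2]$. For $\theta=2$ this $f$ is a polynomial, so Corollary 3.1(iii) does not extend to $\theta=2$.

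The next example has nontrivial relations and needs only continuously differentiable data.

**Example 4.2** Let $y\in\mathbb R^4$ and keep the core $z(z-\|y\|^4)=0$. Let $h$ consist of the three $2\times2$ minors of
$$
Y(x)=\begin{pmatrix}y_1&y_2&y_3\\y_2&y_3&y_4\end{pmatrix}+R(x),
$$
where $R$ is continuously differentiable and vanishes at $0$ together with its derivative. With all weights equal to 1, the leading forms are
$$
P_1=y_1y_3-y_2^2,\qquad P_2=y_1y_4-y_2y_3,\qquad P_3=y_2y_4-y_3^2 .
$$
They form a lexicographic Gröbner basis with leading monomials $y_1y_3$, $y_1y_4$, $y_2y_4$. The identities (7) are one trivial relation and
$$
y_3P_1-y_2P_2+y_1P_3=0,\qquad y_4P_1-y_3P_2+y_2P_3=0 .
$$
These persist, because the rows of $Y(t\xi)/t$ give the same identities exactly for its minors. So WN(1) holds for every such $R$.

Here the tangent cone lies in $\{P=0,\ z=0\}$, whereas each $L_\beta$ equals $\{z=0\}$. Thus the Abadie condition and the error bound fail, both for the whole system and for each branch. AM-regularity fails as well, since $\nabla h_1(t\mathbf e_1)/t\to\mathbf e_3\notin M_{\mathcal X}$. Moreover, $\nabla P$ has rank at most two at every zero of $P$, so $h$ is not 2-regular in any tangent direction.

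The last example uses qualified points from different branches. It extends Example 3.1 of Li & Guo (2019).

**Example 4.3** In $\mathbb R^4$, let
$$
h=x_4-x_3^2,\quad G_1=x_3,\quad H_1=x_4,\quad G_2=x_1(x_1^2+x_2^2),\quad H_2=x_2(x_1^2+x_2^2).
$$
Take $h=G_1=0$ as the core, $G_2H_2=0$ as the residual system, and $E=\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$. The points $\pm\mathbf e_2$ are $E$-qualified for $G_2=0$, and $\pm\mathbf e_1$ are $E$-qualified for $H_2=0$. So WN(1) holds.

Each $\mathcal X_\beta$ is a line, while $L_\beta\supseteq E$. Hence no branch satisfies even the Guignard condition. The MPSC Guignard condition $\mathcal T_{\mathcal X}(0)^o=(\bigcup_\beta L_\beta)^o$ also fails, since $\mathbf e_3$ lies in some $L_\beta$ and is orthogonal to $\mathcal X$.

Fig. 1 collects the implications for $\theta=1$. The two arrows into WN(1) are strict by Example 4.2. The last arrow is an equivalence under the assumptions of Theorem 4.2; we make no such claim without them.

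$$
\begin{array}{ccccccc}
\left.\begin{array}{r}\text{MPSC RCPLD}\\ \text{MPSC quasi-normality}\\ \text{piecewise CRSC}\end{array}\right\}&\Longrightarrow&\text{error bound}&\Longrightarrow&\text{WN}(1)&\Longrightarrow&\text{MPSC MCQ}\\
&&&&\Uparrow&&\\
&&&&\text{AM-regularity}&&
\end{array}
$$

**Fig. 1** The position of weighted normality
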